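\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\LRA}{\exists\mathrm{LRA}}
\newcommand{\LIRA}{\exists\mathrm{LIRA}}
\newcommand{\VASR}{$\mathbb{Q}$-VASR}
\newcommand{\summ}{\mathit{sum}}
\newcommand{\pc}{\mathit{pc}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Rej}{\mathit{Rej}}

\begin{document}

\title{A Dichotomy for Loop Summarization with\\ Affine Vector Addition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Loop Summarization}
\institute{}
\maketitle

\begin{abstract}
Silverman and Kincaid compute, for any loop in linear rational arithmetic, a summary that is at least as precise as the one given by every rational vector addition system with resets (\VASR{}) that linearly simulates the loop. This paper determines which other counter operations admit the same guarantee. Among classes of integer matrices closed under composition, renaming of counters and addition of counters, they are exactly the classes made of resets and sign changes. For every other class there is a loop that has no sound, decidable summary as precise as all of its abstractions, whatever method or logic is used. This holds even for swaps, transfers and copies, whose reachability relations are definable in linear arithmetic. For these the counterexample is one fixed deterministic loop with three variables and constant increments.
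\end{abstract}

\section{Introduction}

A loop summarizer is predictable if one can say in advance what it will be able to prove. Silverman and Kincaid \cite{SK} obtain such a statement from rational vector addition systems with resets (\VASR{}). Given a loop in linear rational arithmetic, they compute a \emph{best} \VASR{} among those that simulate the loop through a linear map, and return its reachability relation. Whatever some \VASR{} abstraction proves about the loop, their summary proves as well.

An obvious way to strengthen this result is to give the abstract machine more operations. One might let it swap two counters, or transfer one counter into another, or copy a counter. Reachability is no obstacle: in each of these three models the reachability relation is effectively definable in linear arithmetic \cite{BHMR}. The question is whether the precision guarantee survives.

To answer it negatively, it is not enough to show that best abstractions can fail to exist. An analysis might obtain its summary in some other way and still be as precise as every abstraction. We therefore study a much weaker requirement. For a class $\cC$ of operations, call a relation a \emph{$\cC$-complete summary} of a loop if it contains the reachability relation of the loop and is contained in the summary given by each $\cC$-abstraction. We ask only that a decidable $\cC$-complete summary \emph{exist}. It need not be computable from the loop, inductive, or expressible in any particular logic.

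We show that even this requirement leaves room for just one more operation, the sign change $x := -x$. We use the classes of Blondin and Raskin \cite{BR}: sets of integer matrices closed under composition, renaming of counters and addition of counters. As in \cite{SK}, simulations are linear. The contributions are the following.
\begin{itemize}
\item We construct one deterministic loop, with three variables and constant increments, that has no decidable complete summary for swaps, for transfers, or for copies (Theorem~\ref{thm:loop}). This is the main technical result. The abstractions involved have no control states, and in the case of swaps no resets.
\item We prove a dichotomy for all classes (Theorem~\ref{thm:main}). If a class consists of resets and sign changes, then best abstractions and complete summaries of linear rational loops are computable. For any other class, some loop has no best abstraction and some loop has no decidable complete summary.
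\item For swaps, transfers and copies, one can compute a summary as precise as all abstractions up to any given dimension. We show that the dimension needed to prove a given fact about our loop has no computable bound (Corollary~\ref{cor:dim}).
\end{itemize}

\subsection{Outline}

A linear simulation cannot split cases, so it may seem that permuting counters gains nothing on a loop that only adds constants. The gain comes from equality guards. Consider the loop
\[
\textbf{while } (*) \textbf{ do } \{\ \textbf{if } x = 0 \textbf{ then } x := x+1 \textbf{ else } x := x-3\ \}.
\]
It cannot go from $x=2$ to $x=1$, because it maintains $x \equiv 2 \pmod 3$.

The first branch can be read either as an increment or as a reset to $1$. The best \VASR{} abstraction keeps both readings. It has counters $(y,z) = (x,x)$ and transformers
\[
(y,z) \mapsto (y+1,\ 1), \qquad (y,z) \mapsto (y-3,\ z-3).
\]
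It admits the run $(2,2) \to (3,1) \to (0,-2) \to (1,1)$, so no \VASR{} abstraction proves that $2$ cannot reach $1$.

Now take counters $(y,z) = (x,-x)$. They are equal when $x=0$, so the first branch may also be read as exchanging them:
\[
(y,z) \mapsto (z+1,\ y-1), \qquad (y,z) \mapsto (y-3,\ z+3).
\]
Both transformers preserve $y \equiv 2 \wedge z \equiv 1 \pmod 3$, so $(2,-2)$ cannot reach $(1,-1)$. The abstract machine still cannot test whether $x=0$. The swap makes it harmless to take the first branch at the wrong time.

In this example a sign change would also do: read the first branch as $x := 1-x$. Permutations of many counters go much further. We show by a Fourier argument that, for loops with constant increments, they can express any congruence invariant that holds in both directions of time when only the equality guards are enforced. For a loop that simulates a counter machine, such an invariant certifies each rejecting computation. A complete summary must therefore tell accepting computations from rejecting ones, which no decidable relation can do.

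\section{Background}\label{sec:background}

We write $\LRA$ for existential linear rational arithmetic and $\LIRA$ for its extension with existential quantifiers over the integers. A \textbf{loop} of dimension $n$ is an $\LRA$ formula $F(x,x')$ over two $n$-tuples of variables. It defines a relation $\to_F$ on $\QQ^n$, whose reflexive transitive closure is $\to_F^*$. A relation on $\QQ^n$ is \textbf{decidable} if membership of a given pair of rational vectors is decidable. Every $\LIRA$-definable relation is decidable. We write $e_i$ for the $i$th unit vector and $A \oplus B$ for the block diagonal matrix with blocks $A$ and $B$.

\begin{definition}[after \cite{BR}]
A \textbf{class} is a set $\cC$ of square integer matrices that contains the identity matrices and is closed under products, under conjugation by permutation matrices, and under $M \mapsto M \oplus (1)$. It is \textbf{finite} if it has finitely many matrices of each dimension.
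\end{definition}

Thus a matrix of $\cC$ may be \emph{applied} to any list of distinct counters, leaving the others unchanged, and any sequence of such applications is again a matrix of $\cC$. In particular, classes are closed under $\oplus$. The following classes are finite:
\begin{itemize}
\item \emph{resets}: diagonal matrices with entries in $\{0,1\}$;
\item \emph{signed resets}: diagonal matrices with entries in $\{-1,0,1\}$;
\item \emph{permutations}, the class generated by swapping two counters;
\item \emph{transfers}: $0/1$ matrices with at most one $1$ in each column;
\item \emph{copies}: $0/1$ matrices with at most one $1$ in each row.
\end{itemize}

\begin{definition}
A \textbf{$\cC$-system} of dimension $d$ is a finite set $V$ of \emph{transformers} $(M,a)$, where $M \in \cC$ is $d \times d$ and $a \in \QQ^d$. It has the transitions $y \to_V My+a$ for all $y \in \QQ^d$ and $(M,a) \in V$.

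A \textbf{$\cC$-abstraction} of an $n$-dimensional loop $F$ is a pair $(S,V)$, where $V$ is a $\cC$-system of some dimension $d$ and $S \in \QQ^{d \times n}$, such that $u \to_F v$ implies $Su \to_V Sv$. Its \textbf{summary} is
\[
\summ(S,V) = \{ (u,v) : Su \to_V^* Sv \}.
\]
\end{definition}

As in \cite{SK}, we write $(S,V) \preceq (S',V')$ if there is a matrix $T$ such that $TS = S'$ and $y \to_V z$ implies $Ty \to_{V'} Tz$. In that case $\summ(S,V) \subseteq \summ(S',V')$. An abstraction of $F$ is \textbf{best} in a family of abstractions if it belongs to the family and is $\preceq$ every member. Systems over the class of resets are \VASR{}s, and the main theorem of \cite{SK} computes a best abstraction for that class.

We use the following result of Blondin, Haase, Mazowiecki and Raskin, with rational counters in place of integer ones.

\begin{theorem}[\cite{BHMR}]\label{thm:reach}
Given a system $V$ whose matrices generate a finite monoid, one can compute an $\LIRA$ formula that defines $\to_V^*$.
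\end{theorem}

The proofs of all statements, including the rational form of Theorem~\ref{thm:reach}, are in Section~\ref{sec:proofs}.

\section{Classes that admit complete summaries}\label{sec:classes}

This section states the dichotomy and reduces it to a single case, which is treated in Section~\ref{sec:swaps}.

\begin{definition}
A relation $R$ is a \textbf{$\cC$-complete summary} of $F$ if
\[
{\to_F^*} \ \subseteq\ R\ \subseteq\ \summ(S,V) \quad\text{for every $\cC$-abstraction $(S,V)$ of $F$.}
\]
\end{definition}

The summary of a best $\cC$-abstraction is $\cC$-complete. So is $\to_F^*$ itself, but it need not be decidable.

\begin{theorem}\label{thm:main}
For every class $\cC$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every matrix of $\cC$ is a signed reset.
\item[(b)] Every loop has a best $\cC$-abstraction.
\item[(c)] Every loop has a decidable $\cC$-complete summary.
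\end{enumerate}
If they hold, then a best $\cC$-abstraction and an $\LIRA$ formula for its summary can be computed from the loop.
\end{theorem}

\subsection{Operations on boundedly many counters}

The positive direction is a direct extension of \cite{SK}. What that construction needs from resets is that the counters fall into independent groups of bounded size, each with finitely many possible updates.

Let $\cM$ be a finite nonempty set of $b \times b$ integer matrices. An \textbf{$\cM$-block abstraction} is an abstraction in which every matrix has the form $M_1 \oplus \dots \oplus M_m$ with all $M_i \in \cM$. The number $m$ of blocks is arbitrary.

\begin{proposition}\label{prop:block}
Given a loop $F$ and the set $\cM$, one can compute a best $\cM$-block abstraction of $F$.
\end{proposition}

The choice $\cM = \{0,1\}$ gives the theorem of \cite{SK}, and $\cM = \{-1,0,1\}$ gives signed resets. By the example in the outline, signed resets can be strictly more precise.

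\subsection{The remaining classes}

Call a matrix \textbf{expanding} if it has a complex eigenvalue of modulus greater than $1$. Call a matrix $B$ a \textbf{move} if $Be_1 = e_2$. When its other counters are zero, a move carries the value of its first counter to its second and leaves nothing behind.

\begin{lemma}\label{lem:tri}
Every class consists of signed resets, or contains an expanding matrix, or contains a move.
\end{lemma}

\begin{lemma}\label{lem:move}
Let $\cC$ contain a $b \times b$ move. For every $d \times d$ permutation matrix $P$ there is $\hat P \in \cC$ of dimension $d+b-1$ with $\hat P(y,0) = (Py,0)$ for all $y \in \QQ^d$. Hence every permutation abstraction of a loop has the same summary as some $\cC$-abstraction of that loop.
\end{lemma}

These lemmas quickly rule out best abstractions.

\begin{proposition}\label{prop:nobest}
If $\cC$ contains an expanding matrix or a move, then the loop $x = 0 \wedge x' = 0$ has no best $\cC$-abstraction.
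\end{proposition}

This loop is trivial to summarize exactly, so Proposition~\ref{prop:nobest} says nothing about condition (c). For classes with an expanding matrix, (c) fails because reachability in the abstract machine is already undecidable.

\begin{proposition}\label{prop:expanding}
If $\cC$ contains an expanding matrix, then there is a $\cC$-system $V$ such that $\to_V^*$ is undecidable. The loop that defines $\to_V$ has no decidable $\cC$-complete summary.
\end{proposition}

There remain the classes that contain a move. They include permutations, transfers and copies, for which each individual abstraction has a decidable summary by Theorem~\ref{thm:reach}.

\section{Swaps and equality guards}\label{sec:swaps}

In this section we prove the lower bound for classes that contain a move. It needs only loops of a very simple form.

\begin{definition}
A \textbf{counter loop} of dimension $n$ is a finite disjunction of \emph{paths}
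\[
\varphi(x) \ \wedge\ \bigwedge_{j \in J} x_j = g_j \ \wedge\ x' = x+t,
\]
where $\varphi$ is a conjunction of linear inequalities, $J \subseteq \{1,\dots,n\}$, and $g,t \in \ZZ^n$. The equations $x_j = g_j$ are the \emph{equality guards} of the path.
\end{definition}

\begin{theorem}\label{thm:loop}
There is a deterministic counter loop $U$ of dimension $3$ that has no decidable $\cC$-complete summary for any class $\cC$ containing a move. In particular, this holds for every finite class that contains a non-diagonal matrix.
\end{theorem}

Admitting more abstractions only makes completeness harder to achieve. The theorem therefore also applies to any extension of these models, for instance with control states, that includes the permutation abstractions.

\subsection{From periodic invariants to permutations}

\begin{definition}
A \textbf{periodic two-way invariant} of a counter loop is a set $Y \subseteq \ZZ^n$ such that
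\begin{enumerate}
\item $Y + N\ZZ^n = Y$ for some $N \geq 2$, and
\item for every path and every $x \in \ZZ^n$ that satisfies its equality guards, we have $x \in Y$ if and only if $x+t \in Y$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:periodic}
Let $Y$ be a periodic two-way invariant of an $n$-dimensional counter loop, with period $N$. Then the loop has a permutation abstraction of dimension $N^{2n+2}$ whose summary contains no pair $(u,v)$ with $u \in Y$ and $v \in \ZZ^n \setminus Y$.
\end{proposition}

The idea is to choose integer affine functions $\ell_1,\dots,\ell_d$, with repetitions, so that the \emph{multiset} of residues $\ell_1(x),\dots,\ell_d(x)$ modulo $N$ reveals whether $x \in Y$. The number of repetitions of each function is a Fourier coefficient. Invariance of $Y$ then implies that, on the subspace defined by its equality guards, each path permutes the functions modulo $N$. The abstraction applies this permutation at every state, whether or not the guards hold. It therefore preserves the multiset along all of its runs, including the spurious ones.

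\subsection{A loop with three variables}

A \emph{counter machine} has finitely many locations and counters $c_1,\dots,c_\kappa$ over $\mathbb{N}$. It starts at location $q_0$ and halts at the locations $\acc$ and $\rej$. Every other location carries one instruction, of one of two forms:
\begin{itemize}
\item \emph{increment}: add $1$ to $c_i$ and go to $q'$;
\item \emph{test}: if $c_i > 0$, subtract $1$ from $c_i$ and go to $q'$; otherwise go to $q''$.
\end{itemize}
Let $\Acc$ and $\Rej$ be the sets of $j$ such that the machine, started with counters $(j,0,\dots,0)$, halts at $\acc$ and at $\rej$ respectively. Counter machines compute all partial recursive functions \cite{Minsky}, and there are disjoint recursively enumerable sets that are recursively inseparable \cite{Rogers}. So we can fix a machine such that
\begin{equation}\label{eq:insep}
\text{no decidable set contains $\Acc$ and is disjoint from $\Rej$.}
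\end{equation}
We may also assume that the last counter is a \emph{clock}: it is never decremented, and every second instruction increments it. To arrange this, add a new counter and insert an increment of it after each original instruction.

The loop $U$ is Minsky's two-register simulation of this machine. Let $p_1 = 2, p_2, \dots, p_\kappa$ be the first $\kappa$ primes. A nonzero integer $x$ represents the counter vector $\nu(x)$ whose $i$th entry is the exponent of $p_i$ in $x$. For each non-halting location $q$ we define a divisor $b_q$, and for each remainder $0 \leq r < b_q$ a multiplier $a_{q,r}$ and a location $\nxt(q,r)$:
\[
\begin{array}{l|c|c|c|c}
\text{instruction at } q\ & \ b_q\ & r & \ a_{q,r}\ & \ \nxt(q,r)\ \\ \hline
\text{increment } c_i & 1 & 0 & p_i & q' \\
\text{test } c_i & p_i & 0 & 1 & q' \\
\text{test } c_i & p_i & \ 1,\dots,p_i-1\ & p_i & q''
\end{array}
\]
For every $k \in \ZZ$, the numbers $b_qk+r$ and $a_{q,r}k+r$ are either both zero or both nonzero. In the second case the machine has the step
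\begin{equation}\label{eq:step}
\bigl(q,\ \nu(b_qk+r)\bigr) \ \longrightarrow\ \bigl(\nxt(q,r),\ \nu(a_{q,r}k+r)\bigr).
\end{equation}

Identify the locations $q$ and the pairs $\langle q,r \rangle$ with distinct integers in $\{0,\dots,L-1\}$. The loop $U$ has variables $(\pc,x,y)$ and the following paths, for all non-halting $q$ and all $0 \leq r < b_q$. Variables that are not assigned keep their values.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{(P1)} & \pc = q \wedge x \geq b_q & x := x-b_q,\ \ y := y+1 \\
\text{(P2)} & \pc = q \wedge x = r & \pc := \langle q,r \rangle \\
\text{(P3)} & \pc = \langle q,r \rangle \wedge y \geq 1 & x := x+a_{q,r},\ \ y := y-1 \\
\text{(P4)} & \pc = \langle q,r \rangle \wedge y = 0 & \pc := \nxt(q,r) \\
\text{(P5)} & \pc = \acc \wedge x \geq 1 & x := x-1
\end{array}
\]
Each guard fixes $\pc$, so each path adds a constant vector. The guards are pairwise inconsistent. Hence $U$ is a deterministic counter loop. Put
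\[
u_j = (q_0,\ 2^j,\ 0), \qquad v_{\acc} = (\acc,\ 0,\ 0).
\]

\begin{lemma}\label{lem:machine}
If $j \in \Acc$, then $u_j \to_U^* v_{\acc}$. If $j \in \Rej$, then $U$ has a periodic two-way invariant that contains $u_j$ and does not contain $v_{\acc}$.
\end{lemma}

Theorem~\ref{thm:loop} follows by combining this lemma with Proposition~\ref{prop:periodic} and Lemma~\ref{lem:move}.

For permutations, transfers and copies, Proposition~\ref{prop:block} and Theorem~\ref{thm:reach} compute a summary that is as precise as all abstractions up to a given dimension. On $U$, there is no way to choose this dimension in advance, even after seeing the query.

\begin{corollary}\label{cor:dim}
Let $\cC$ be the class of permutations, of transfers, or of copies. For each $j \in \Rej$, some $\cC$-abstraction of $U$ has a summary that excludes $(u_j,v_{\acc})$. No total computable function of $j$ bounds the least dimension of such an abstraction.
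\end{corollary}

\section{Related work}

\paragraph{Best abstractions of loops.}
The framework used here, and the convexity argument in Proposition~\ref{prop:block}, are due to Silverman and Kincaid \cite{SK}, who build on the reachability formula of Haase and Halfon \cite{HH}. Pimpalkhare and Kincaid extend the method to recursive procedures \cite{PKa} and to translations drawn from semilinear sets \cite{PKb}. In both extensions the linear parts of the transformers are still resets. Zhu and Kincaid compute best abstractions by a single deterministic affine relation, for termination analysis \cite{ZK}, and give a general recipe for lifting analyses from weak models of computation \cite{KZ}. These are positive results for particular models. Theorem~\ref{thm:main} bounds what any method can achieve for affine vector addition systems.

\paragraph{Affine vector addition systems.}
Blondin and Raskin \cite{BR} show that integer reachability for $\cC$-systems with control states is NP-complete, PSPACE-complete or undecidable, depending on $\cC$. Our boundary runs through their PSPACE-complete case, which contains both sign changes and swaps. Lemmas~\ref{lem:tri} and~\ref{lem:move} adapt their ideas of obtaining a doubling from a split and a merge, and of emulating swaps with auxiliary counters. We need the auxiliary counters to return to zero, since a simulation constrains every counter. Proposition~\ref{prop:expanding} is a version of their undecidability result for a fixed system without states. Their results concern reachability in a given system, which is decidable for the finite classes in Theorem~\ref{thm:loop}.

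\paragraph{Undecidability of invariant inference.}
The existence of a separating inductive invariant is undecidable for semilinear sets \cite{FLOOPW} and for convex polyhedra \cite{Monniaux}. A statement of that form does not by itself exclude a sound analysis that proves \emph{more} than the given domain does. Theorem~\ref{thm:loop} excludes such analyses for the abstractions studied here.

\paragraph{Finite certificates.}
Turning a halting computation into a finite algebraic certificate, in order to prove recursive inseparability, is a classical technique; Gurevich used it for semigroups \cite{Gurevich}. The construction of the permutations in Proposition~\ref{prop:periodic} extends partial symmetries of a finite structure to total symmetries of a larger one, as in Hrushovski's theorem for graphs \cite{Hrushovski}. Doing so while keeping two elements in different orbits is closely related to Dyer's theorem that free-by-finite groups are conjugacy separable \cite{Dyer}. We give a direct construction and lift it from $\ZZ/N\ZZ$ to a linear simulation over $\QQ$.

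\section{Proofs}\label{sec:proofs}

\begin{proof}[of Theorem~\ref{thm:reach}]
Applying transformers $(M_1,a_1),\dots,(M_m,a_m)$ in this order sends $y$ to
\[
M_m \cdots M_1\, y + \sum_{t=1}^m M_m \cdots M_{t+1}\, a_t .
\]
Form a graph whose vertices are the elements of the monoid. For each vertex $A$ and each $(M,a) \in V$, add an edge from $A$ to $AM$ of weight $Aa$. Reading runs backwards, we have $y \to_V^* z$ if and only if, for some $A$, there is a walk from the identity to $A$ of total weight $z - Ay$. By Parikh's theorem, the edge-count vectors of the walks from the identity to $A$ form an effectively semilinear set. The weight of a walk is linear in its edge counts, which gives the formula. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:block}]
Write $\to_F$ as a union $C_1 \cup \dots \cup C_k$ of nonempty convex sets, by eliminating quantifiers and passing to disjunctive normal form. Their affine hulls are computable.

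A nonempty convex set that is covered by finitely many affine subspaces lies in one of them. Otherwise, take a minimal cover, a member $H$ of it, a point of the set covered only by $H$, and a point of the set outside $H$. Some member of the cover contains two points of the segment between them. It then contains both endpoints, which is impossible. Consequently, in any abstraction $(S,V)$ of $F$, each $C_i$ has a single transformer $(M,a) \in V$ such that $Sv = MSu+a$ for all $(u,v) \in C_i$.

For $\rho = (M_1,\dots,M_k) \in \cM^k$, let $W_\rho$ be the set of tuples $(X,a_1,\dots,a_k)$, with $X \in \QQ^{b \times n}$ and $a_i \in \QQ^b$, such that
\[
Xv = M_i X u + a_i \quad \text{for all $i$ and all } (u,v) \in C_i .
\]
This is a finite-dimensional vector space, and we can compute a finite nonempty spanning set of it from the affine hulls. Define $(S^*,V^*)$ to have $k$ transformers, and one block of $b$ counters for each $\rho$ and each tuple $(X,a_1,\dots,a_k)$ in the spanning set of $W_\rho$. The rows of $S^*$ for this block are $X$, and the $i$th transformer acts on the block by $y \mapsto M_i y + a_i$. This is an $\cM$-block abstraction of $F$.

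Let $(S,V)$ be any $\cM$-block abstraction of $F$, and choose for each $i$ a transformer of $V$ that is valid on all of $C_i$. Restricting $S$ and these $k$ transformers to one block gives an element of some $W_\rho$. Write it as a linear combination of the spanning tuples, with coefficients $\lambda_\beta$. Define the corresponding block of $Ty$ to be $\sum_\beta \lambda_\beta\, y_{\rho,\beta}$, where $y_{\rho,\beta}$ is the block of $y$ indexed by $\rho$ and the tuple $\beta$. Then $TS^* = S$. The $i$th transformer of $V^*$ has the same matrix $M_i$ on all blocks in this sum, so $T$ carries it to the $i$th chosen transformer of $V$. Hence $(S^*,V^*) \preceq (S,V)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tri}]
Suppose that $\cC$ has no expanding matrix. Let $\cD$ be the set of products $BP$ with $B \in \cC$ and $P$ a permutation matrix. Since $\cC$ is closed under conjugation by permutations, $\cD$ is a class, and it is closed under permuting rows and columns independently. In dimension $d$, the power $(BP)^{d!}$ is a product of conjugates of $B$, so it lies in $\cC$. Thus $\cD$ has no expanding matrix, and each $d \times d$ matrix of $\cD$ has trace at most $d$ in absolute value.

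Below we start from a unit vector and apply matrices of $\cD$ to lists of counters. A \emph{fresh} counter is one that has not been used and so holds $0$. Every counter value obtained in this way is an entry of a matrix of $\cD$.

\smallskip\noindent\emph{All entries lie in $\{-1,0,1\}$.}
Let $\alpha$ be an entry of a $d \times d$ matrix $B \in \cD$. We may assume $\alpha = B_{11}$. Exchanging the first and last rows of $B \oplus (1)$ gives a matrix of $\cD$ with trace $\operatorname{tr} B - \alpha$. Hence $|\alpha| \leq 2d+1$. Now start from $e_1$ and apply $B$ a total of $m$ times, each time to the first counter and $d-1$ fresh ones. This produces the entry $\alpha^m$ in dimension at most $md$. So $|\alpha|^m \leq 2md+1$ for all $m \geq 1$, and $|\alpha| \leq 1$.

If all matrices of $\cC$ are diagonal, we are done. Otherwise let $A \in \cC$ be $d \times d$, with $A_{ji} = \varepsilon = \pm 1$ for some $i \neq j$. It suffices to find a matrix of $\cC$ that sends $e_i$ to $\varepsilon e_j$, because two renamed copies of it send $e_1$ to $\varepsilon e_3$ and then to $e_2$. There are three cases.

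\smallskip\noindent\emph{Case 1: every column of $A$ has exactly one nonzero entry.}
Then $Ae_i = \varepsilon e_j$.

\smallskip\noindent\emph{Case 2: some column of $A$ is zero.}
Apply $A$ with a chosen counter in the position of that column and fresh counters elsewhere. This clears the chosen counter and changes nothing else. So we can apply $A$ to $e_i$ and then clear every counter but the $j$th, obtaining $\varepsilon e_j$.

\smallskip\noindent\emph{Case 3: neither holds.}
Then $A$ has more than $d$ nonzero entries. So some column has two nonzero entries $\alpha_1,\alpha_2$, and some row has two nonzero entries $\beta_1,\beta_2$. Applying $A$ to a unit vector gives two counters that hold $\alpha_1$ and $\alpha_2$. Applying $A$ to these two and to fresh counters gives a counter that holds $\alpha_1\beta_1 + \alpha_2\beta_2$. This value cannot be $\pm 2$, so it is $0$, and one of the four entries is $-1$. Hence $\cD$ has a matrix whose top left entry is $-1$. Between the two applications of $A$, apply this matrix to the counter holding $\alpha_1$ and to fresh counters. The final value becomes $-\alpha_1\beta_1 + \alpha_2\beta_2 = \pm 2$, a contradiction. So this case does not occur. \qed
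\end{proof}

\begin{proof}[of Lemma~\ref{lem:move}]
Of the $b-1$ added counters, use one as a buffer and the other $b-2$ to fill the remaining positions of the move. To exchange counters $i$ and $j$, move $i$ to the buffer, then $j$ to $i$, then the buffer to $j$. In each of these applications, all counters involved except the source are zero beforehand, and all except the target are zero afterwards. Composing exchanges gives $\hat P$.

Given a permutation abstraction $(S,V)$, append $b-1$ zero rows to $S$ and replace each transformer $(P,a)$ by $(\hat P,(a,0))$. The runs of the new system from $(y,0)$ are exactly the runs of $V$ from $y$, padded with zeros. So the result is a $\cC$-abstraction with the same summary. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:nobest}]
The loop has dimension $1$, so its simulation matrices are column vectors. Suppose that $(s^*,V^*)$ is a best $\cC$-abstraction. The loop has a transition, so $V^*$ contains some transformer $(B^*,a^*)$. Let $\chi$ be the characteristic polynomial of $B^*$.

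For any $B \in \cC$ and any vector $s$ of the same dimension, $(s,\{(B,0)\})$ is a $\cC$-abstraction. So there is $T$ with $Ts^* = s$ and $T(B^*y+a^*) = BTy$ for all $y$. Then $TB^* = BT$, and $\chi(B)s = T\chi(B^*)s^* = 0$. Hence $\chi(B) = 0$ for all $B \in \cC$, and only finitely many numbers occur as eigenvalues in $\cC$.

But the powers of an expanding matrix have infinitely many eigenvalues in total. And if $\cC$ contains a move, then by Lemma~\ref{lem:move} every root of unity is an eigenvalue of some $\hat P \in \cC$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:expanding}]
By taking a power, we find a $b \times b$ matrix $B \in \cC$ with an eigenvalue $\theta$ such that $|\theta| \geq 3$. Fix a left eigenvector for $\theta$, and a unit vector $e \in \{e_1,\dots,e_b\}$ that it does not annihilate. Since $2\sum_{t<m} |\theta|^t < |\theta|^m$ for all $m$,
\begin{equation}\label{eq:digits}
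\sum_t \varepsilon_t B^t e = 0 \text{ with all } \varepsilon_t \in \{-2,\dots,2\} \quad\text{implies that all } \varepsilon_t = 0 .
\end{equation}
For a word $w = w_1 \cdots w_m$ over $\{1,2\}$, put $[w] = \sum_t w_t B^{m-t}e \in \ZZ^b$. This encoding is injective by \eqref{eq:digits}, and $[ww'] = B^{|w'|}[w] + [w']$.

There is a fixed list of pairs $(\alpha_i,\beta_i)$ of words over $\{1,2\}$, $1 \leq i \leq k$, for which the following is undecidable: given a further pair $(\alpha_0,\beta_0)$, are there $i_1,\dots,i_m \in \{1,\dots,k\}$ with
\[
\alpha_0\alpha_{i_1}\cdots\alpha_{i_m} = \beta_0\beta_{i_1}\cdots\beta_{i_m}\,?
\]
This is the standard reduction to the modified Post correspondence problem \cite{HU}, applied to one Turing machine with an undecidable language. In that reduction only the first pair depends on the input.

The system $V$ acts on triples $(y,z,c)$ of vectors in $\QQ^b$. Each transformer has a \emph{type} $(\sigma,\sigma') \in \{0,1\}^2$, and updates $c$ to $B(c-\sigma e) + \sigma' e$. The transformers are:
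\begin{itemize}
\item of type $(0,0)$, for each $i$: $\ y := B^{|\alpha_i|}y + [\alpha_i]$ and $z := B^{|\beta_i|}z + [\beta_i]$;
\item of type $(0,1)$: leave $y$ and $z$ unchanged;
\item of type $(1,1)$, for each $\delta \in \{\pm e_1,\dots,\pm e_b\}$: add $\delta$ to both $y$ and $z$.
\end{itemize}
Their matrices are direct sums of powers of $B$, so they lie in $\cC$.

Consider a run from $c=0$ with types $(\sigma_1,\sigma_1'),\dots,(\sigma_m,\sigma_m')$, and put $\sigma_0' = 0$ and $\sigma_{m+1} = 1$. At its end,
\[
c - e = \sum_{t=0}^m (\sigma_t' - \sigma_{t+1})\, B^{m-t}e .
\]
By \eqref{eq:digits}, the run ends with $c=e$ exactly when its sequence of types has the form $(0,0)^*(0,1)(1,1)^*$. The last phase can bring an integer pair $(y,z)$ to $(0,0)$ exactly when $y=z$. So $([\alpha_0],[\beta_0],0) \to_V^* (0,0,e)$ if and only if the correspondence problem has a solution. Hence $\to_V^*$ is undecidable.

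Finally, let $F$ be the loop that defines $\to_V$. Then $V$ with the identity simulation is a $\cC$-abstraction of $F$, and its summary is $\to_F^*$. So $\to_F^*$ is the only $\cC$-complete summary of $F$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:periodic}]
Let $G = (\ZZ/N\ZZ)^{n+1}$, and let $\omega$ be a primitive complex $N$th root of unity. We write elements of $G$ as $(x,h)$, where $h$ is the last coordinate. The proof has four steps.

\smallskip\noindent\emph{1. The counters.}
Let
\[
\widetilde Y = \{ (hx,h) \in G : x \in Y,\ h \text{ a unit modulo } N \}.
\]
Since $N \geq 2$, we have $0 \notin \widetilde Y$. Define $f : G \to \ZZ$ to be $|G|$ at $0$, to be $1$ on $\widetilde Y$, and to be $0$ elsewhere. For $\ell \in G$ put
\[
\mu(\ell) = \sum_{z \in G} f(z)\,\omega^{-\ell \cdot z} = |G| + \sum_{z \in \widetilde Y} \omega^{-\ell \cdot z}.
\]
The set $\widetilde Y$ is closed under multiplication by units. So the algebraic integer $\mu(\ell)$ is fixed by every automorphism $\omega \mapsto \omega^h$ of $\QQ(\omega)$, and hence lies in $\ZZ$. It is positive, because $|\widetilde Y| < |G|$.

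Let $\ell_1,\dots,\ell_d$ be a list in which each $\ell \in G$ occurs $\mu(\ell)$ times. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\sum_{m=1}^d \omega^{\ell_m \cdot z} = |G|\, f(z) \qquad \text{for all } z \in G.
\end{equation}
Taking $z=0$ shows that $d = |G|^2 = N^{2n+2}$. Write $\ell_m = (s_m,c_m)$, with all coordinates represented in $\{0,\dots,N-1\}$. Let $S \in \ZZ^{d \times n}$ have rows $s_m$, and let $c = (c_1,\dots,c_d) \in \ZZ^d$.

\smallskip\noindent\emph{2. A permutation for each path.}
Fix a path, with data $J,g,t$. Define a subgroup $A$ of $G$ and an automorphism $\tau$ of $G$ by
\[
A = \{ (x,h) : x_j = h g_j \text{ for all } j \in J \}, \qquad \tau(x,h) = (x+ht,\ h).
\]
We claim that $f(\tau z) = f(z)$ for every $z = (x,h) \in A$. If $h$ is not a unit, then neither $z$ nor $\tau z$ lies in $\widetilde Y$, and $z=0$ exactly when $\tau z = 0$. If $h$ is a unit, then $h^{-1}x$ has a representative $\bar x \in \ZZ^n$ with $\bar x_j = g_j$ for all $j \in J$. By periodicity and invariance of $Y$,
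\[
z \in \widetilde Y \iff \bar x \in Y \iff \bar x + t \in Y \iff \tau z \in \widetilde Y .
\]
This proves the claim.

By \eqref{eq:fourier}, the $d$ characters $z \mapsto \omega^{\ell_m \cdot \tau z}$ of $A$ have the same sum as the $d$ characters $z \mapsto \omega^{\ell_m \cdot z}$ of $A$. Distinct characters are linearly independent, so the two lists agree up to order. That is, there is a permutation $\pi$ of $\{1,\dots,d\}$ with
\begin{equation}\label{eq:match}
\ell_m \cdot \tau z \equiv \ell_{\pi(m)} \cdot z \pmod N \qquad \text{for all $m$ and all } z \in A .
\end{equation}
Let $P$ be the permutation matrix with $(Py)_m = y_{\pi(m)}$. Give this path the transformer $(P,a)$, where
\[
a = S(g+t) - PSg \ \in\ \ZZ^d .
\]
Let $V$ be the set of these transformers, one for each path.

\smallskip\noindent\emph{3. The pair $(S,V)$ is an abstraction over $\QQ$.}
For $j \notin J$, the element $z = (e_j,0)$ lies in $A$ and is fixed by $\tau$. By \eqref{eq:match}, the $j$th columns of $S$ and $PS$ are congruent modulo $N$. Their entries lie in $\{0,\dots,N-1\}$, so these columns are equal. Hence every $x \in \QQ^n$ that satisfies the equality guards has $(S-PS)x = (S-PS)g$, and therefore
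\[
S(x+t) = PSx + (S-PS)g + St = PSx + a .
\]

\smallskip\noindent\emph{4. The abstraction preserves membership in $Y$.}
Taking $z = (g,1)$ in \eqref{eq:match} gives $S(g+t) + c \equiv P(Sg+c)$, that is, $a \equiv Pc - c \pmod N$. So if $y \in \ZZ^d$ and $y' = Py+a$, then $y' \in \ZZ^d$ and
\[
y' + c \equiv P(y+c) \pmod N .
\]
Thus $\Phi(y) = \sum_{m=1}^d \omega^{y_m + c_m}$ is constant along every run of $V$ that starts in $\ZZ^d$. For $x \in \ZZ^n$, equation \eqref{eq:fourier} gives $\Phi(Sx) = |G|\,f(x,1)$. This is $|G|$ if $x \in Y$ and $0$ otherwise. So $Su \to_V^* Sv$ is impossible when $u \in Y$ and $v \in \ZZ^n \setminus Y$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:machine}]
For an integer $k \geq 0$, the paths (P1)--(P4) give
\begin{align*}
(q,\ b_qk+r,\ 0) &\to_U^* (q,\ r,\ k) \to_U (\langle q,r\rangle,\ r,\ k) \\
&\to_U^* (\langle q,r\rangle,\ a_{q,r}k+r,\ 0) \to_U (\nxt(q,r),\ a_{q,r}k+r,\ 0).
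\end{align*}
By \eqref{eq:step}, the loop started at $u_j$ follows the computation of the machine on input $j$, and $x$ is a positive integer after each simulated step. If $j \in \Acc$, it reaches some $(\acc,x,0)$, and (P5) then leads to $v_{\acc}$.

Now let $j \in \Rej$, and let $\gamma$ be the configuration in which the machine halts on input $j$. Let $Z$ be the set of \emph{all} configurations from which the machine reaches $\gamma$, whether or not they are reachable from an input. It has three properties.
\begin{itemize}
\item $Z$ is finite. If the clock has value $m$ in $\gamma$, then every computation that ends in $\gamma$ has at most $2m+1$ steps, and every configuration has finitely many predecessors.
\item If the machine steps from $\delta$ to $\delta'$, then $\delta \in Z \iff \delta' \in Z$. This holds because the machine is deterministic and $\gamma$ has no successor.
\item $Z$ contains the initial configuration for $j$, and no configuration at $\acc$.
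\end{itemize}
Choose $K$ greater than every counter value in $Z$, and large enough that $N = (p_1 \cdots p_\kappa)^K \geq L$. For each location $q$ put
\[
X_q = \{ x \in \ZZ \setminus \{0\} : (q,\nu(x)) \in Z \}.
\]
If $x \in X_q$, then all entries of $\nu(x)$ are less than $K$. So every integer congruent to $x$ modulo $N$ is nonzero and has the same value of $\nu$. Thus $X_q + N\ZZ = X_q$. By \eqref{eq:step} and the second property of $Z$,
\begin{equation}\label{eq:closed}
b_qk+r \in X_q \iff a_{q,r}k+r \in X_{\nxt(q,r)} \qquad\text{for all } k \in \ZZ .
\end{equation}
(When the two numbers are zero, both sides are false.)

Put $b_{\acc} = b_{\rej} = 1$. Let $Y$ be the set of $(\pc,x,y) \in \ZZ^3$ such that either
\begin{align*}
&\pc \equiv q \pmod N \ \text{ and }\ x + b_q\,y \in X_q &&\text{for some location $q$, or}\\
&\pc \equiv \langle q,r \rangle \pmod N \ \text{ and }\ x + a_{q,r}\,y \in X_{\nxt(q,r)} &&\text{for some pair $\langle q,r\rangle$.}
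\end{align*}
This set has period $N$. Since $N \geq L$, the value of $\pc$ selects at most one location or pair. We check that each path preserves membership in $Y$ in both directions, using only its equality guards.
\begin{itemize}
\item (P1) preserves $\pc$ and $x+b_qy$.
\item For (P2) we have $x=r$, and the required equivalence is \eqref{eq:closed} with $k=y$.
\item (P3) preserves $\pc$ and $x+a_{q,r}y$.
\item For (P4) we have $y=0$, and the condition is $x \in X_{\nxt(q,r)}$ both before and after the step.
\item For (P5), neither state lies in $Y$, because $X_{\acc} = \emptyset$.
\end{itemize}
Finally, $u_j \in Y$ and $v_{\acc} \notin Y$ by the third property of $Z$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:loop}]
Let $\cC$ contain a move, and let $R$ be a $\cC$-complete summary of $U$. If $j \in \Acc$, then $(u_j,v_{\acc}) \in R$ by Lemma~\ref{lem:machine}. If $j \in \Rej$, then Lemma~\ref{lem:machine} and Proposition~\ref{prop:periodic} give a permutation abstraction of $U$ whose summary excludes $(u_j,v_{\acc})$. By Lemma~\ref{lem:move}, some $\cC$-abstraction has the same summary, so $(u_j,v_{\acc}) \notin R$.

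Thus $\{ j : (u_j,v_{\acc}) \in R \}$ contains $\Acc$ and is disjoint from $\Rej$. By \eqref{eq:insep}, $R$ is undecidable.

A finite class has no expanding matrix, since the powers of such a matrix are distinct. So by Lemma~\ref{lem:tri}, a finite class with a non-diagonal matrix contains a move. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:dim}]
The abstractions were constructed in the previous proof. Suppose that a total computable function $D \geq 1$ bounds their least dimension for all $j \in \Rej$. Given any $j$, let $\cM$ be the finite monoid of matrices of $\cC$ of dimension $D(j)$. Compute a best $\cM$-block abstraction of $U$ by Proposition~\ref{prop:block}. Its matrices generate a finite monoid, so by Theorem~\ref{thm:reach} we can decide whether its summary contains $(u_j,v_{\acc})$.

The answer is yes for $j \in \Acc$. It is no for $j \in \Rej$, because a $\cC$-abstraction of dimension at most $D(j)$ becomes an $\cM$-block abstraction when padded with zero counters. This contradicts \eqref{eq:insep}. \qed
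\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose that (a) fails. By Lemma~\ref{lem:tri}, $\cC$ contains an expanding matrix or a move. Then (b) fails by Proposition~\ref{prop:nobest}, and (c) fails by Proposition~\ref{prop:expanding} or Theorem~\ref{thm:loop}.

Suppose that (a) holds. Let $\cM \subseteq \{-1,0,1\}$ be the set of diagonal entries that occur in $\cC$, and fix for each of them a matrix of $\cC$ in which it occurs. Every $\cC$-abstraction is an $\cM$-block abstraction. Given $F$, compute a best $\cM$-block abstraction $(S^*,V^*)$ by Proposition~\ref{prop:block}.

The matrices of $V^*$ need not lie in $\cC$, but we can pad them. For each such matrix $M$, taking a direct sum of the fixed matrices and renaming counters gives a matrix $M \oplus M' \in \cC$. By adding counters we may assume that all the matrices $M'$ have the same dimension. Replace each $(M,a) \in V^*$ by $(M \oplus M',(a,0))$, and append zero rows to $S^*$. The result is a $\cC$-abstraction $(S,V)$ of $F$, and projecting away the new counters shows that $(S,V) \preceq (S^*,V^*)$. So $(S,V)$ is a best $\cC$-abstraction, which proves (b). Its summary is $\cC$-complete, and Theorem~\ref{thm:reach} computes an $\LIRA$ formula for it, which proves (c). \qed
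\end{proof}

\end{document}
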